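# Stochastic Minimum-Energy Control from Terminal-State Data: Finite-Sample Guarantees with Logarithmic Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic minimum-energy control (SMEC) seeks the cheapest open-loop input that brings the terminal state of a linear Gaussian system close to a target. We consider an unknown time-invariant system with $n$ states and $m$ inputs, and $N$ experiments that record only the state at the horizon $T$. The existing sub-optimality bound needs $N\ge mT$ and scales at best as $\sqrt{(n+mT)/N}$. We give a scheme whose normalized cost error and constraint violation are, with probability $1-\beta$, of order
$$\sqrt{\frac{\log(e/\beta)}{N}}+\frac{n\,(m+\log(T/n))}{N},$$
once this quantity is small. This form holds for $T\ge n$ and Gaussian test inputs whose variance is a known upper bound on twice the Lagrange multiplier. A general form covers all persistently exciting inputs. Neither stability nor controllability is assumed. For $T\ge n\ge3$ and $\beta\le0.01$, the rate is minimax optimal among non-adaptive experiments of the same power. The scheme solves a nonconvex problem. For Gaussian inputs, a polynomial-time variant has a larger second term that is still polylogarithmic in $T$.

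## I. Introduction

Minimum-energy control steers a system to a target over a finite horizon with the least input effort. Under process noise the target cannot be reached exactly, so the terminal error is constrained in a probabilistic sense. Sharma and Katewa [1], [2] reduce several such constraints to one quadratically constrained program and solve it for a known model.

For unknown noise-free dynamics, [3] recovers the optimal input from $mT$ independent experiments, and [4] needs fewer when shorter experiments with measured initial states are available. For the stochastic problem, [1] substitutes maximum-likelihood (ML) estimates into the program. Its main theorem [1, Sec. V] bounds the gap $|J^*-\hat J^*|$ between the true and data-driven costs. That theorem has three limitations.

- It requires at least $mT$ distinct experiments.
- It assumes lower bounds on a regularized Gramian and on the slope of the multiplier equation. It also assumes that this slope is estimated accurately on a data-dependent interval.
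- Its bound scales at best as $\sqrt{(n+mT)/N}$. As stated, its covariance radius does not tend to zero with $N$, so we compare with the version that uses the standard radius.

The ML estimate ignores time invariance, which the identification literature has exploited. Low-rank Hankel methods recover a low-order impulse response from a polylogarithmic number of time-weighted Gaussian experiments [5], [6]. Sequences obeying an unknown linear recurrence can be denoised at nearly the sparse rate [7]. These results bound an estimation error, up to extra logarithms. SMEC needs more: the error is measured in the norm of an unknown covariance, and direct propagation of an estimation bound gives only the square root of the optimal dimension-dependent term.

Related ideas appear in learning-based control and optimization. Certainty equivalence has second-order sub-optimality in linear quadratic control [8]. Validation along a solution path weakens the dimension dependence of feasibility guarantees [9]. Cramér–Rao-type limits for data-driven control are derived in [10]. These works do not determine the sample complexity of SMEC.

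Our contributions are as follows.

1. We bound the cost error and the constraint violation under an excitation condition weaker than that of [1]. For $T\ge n$, the dimension $n+mT$ is replaced by $n(m+\log(T/n))$ and moves out of the square-root term. An upper bound on the multiplier replaces the Gramian and slope assumptions (Theorem 1).
2. For $T\ge n\ge3$, $\beta\le 0.01$ and non-adaptive experiments, we prove a lower bound on the combined cost and violation error (Theorem 2). It matches Theorem 1 up to an absolute constant when the input variance is at most the penalty weight $\bar\nu$ defined below (Corollary 1).
3. For Gaussian inputs, we give a polynomial-time scheme whose dimension term is of order $n^2(m+\log eT)\log eT+n\log(e/\beta)$ (Theorem 3).

Several techniques are borrowed. Lemma 2 uses Barvinok's tensor-power argument [11]. The estimator combines a correlation criterion in the spirit of the Dantzig selector [12] with a one-step correction as in [13]. The lower bound averages over sparse signals as in [14], and the polynomial-time iteration adapts singular value projection [15].

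*Notations:* $A^\top$ is the transpose and $A^T$ is the $T$th power. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, $\dagger$ is the pseudoinverse, and $a_+=\max\{a,0\}$. For $\beta\in(0,1)$, we write $L=\log(e/\beta)$. The letter $c$ denotes a sufficiently large absolute constant that may change from line to line. The standard inequalities (A1)–(A5) are stated in the Appendix.

## II. Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+\xi(t),\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The vectors $x(0)\sim\mathcal N(0,\Sigma_0)$ and $\xi(t)\sim\mathcal N(0,\Sigma)$ are independent, and $\Sigma_0,\Sigma\succ0$. Stack $u(T-1),\dots,u(0)$ into $u\in\mathbb R^{mT}$. Then $x(T)\sim\mathcal N(Cu,\Sigma_e)$, where
$$C=[B\ \ AB\ \cdots\ A^{T-1}B],\qquad \Sigma_e=A^T\Sigma_0(A^T)^\top+\sum_{t=0}^{T-1}A^t\Sigma(A^t)^\top .$$

An energy weight $Q\succ0$ is removed by the substitution $u(t)\mapsto Q^{1/2}u(t)$, so we take $Q=I$. For a target $x_f$ and a level $\gamma>0$, the SMEC problem of [1] is
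$$J^*=\min\{\|u\|^2: g(u)\le\gamma\},\qquad g(u)=(Cu-x_f)^\top\Sigma_e^{-1}(Cu-x_f).\tag{2}$$
We assume that (2) is feasible and denote its solution by $u^*$.

For $\nu\ge0$, let $u_\nu$ minimize $\|u\|^2+\nu g(u)$. If $\gamma>\min g$, there is a Lagrange multiplier $\nu^*\ge0$ with $u^*=u_{\nu^*}$. If also $\gamma<g(0)$, it is the unique root of the decreasing function $g(u_\nu)-\gamma$.

Fix a weight $\bar\nu>0$. We measure an input by its penalized sub-optimality $R$, relative to the scale $\bar J$:
$$R(u)=\|u\|^2-J^*+\bar\nu\,(g(u)-\gamma)_+,\qquad \bar J=J^*+\gamma\bar\nu .$$

**Lemma 1** (*Exact penalty*). If $\nu^*\le\bar\nu/2$, then every $u$ satisfies
$$\max\Big\{\big|\|u\|^2-J^*\big|,\ \tfrac{\bar\nu}{2}(g(u)-\gamma)_+,\ \|u-u^*\|^2\Big\}\le R(u).$$

*Proof.* Put $v=\frac{\bar\nu}2(g(u)-\gamma)_+$. The Lagrangian $\|u\|^2+\nu^*(g(u)-\gamma)$ has minimum $J^*$ at $u^*$ and Hessian at least $2I$. Hence $\|u\|^2-J^*+v\ge\|u-u^*\|^2$. This gives $R(u)\ge\|u-u^*\|^2+v$ and $-v\le\|u\|^2-J^*\le R(u)$. ∎

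## III. Data-Driven Framework

From now on, $A$ and $B$ are unknown. Our schemes do not use $\Sigma$ or $\Sigma_0$ either.

### A. Structure of the Controllability Matrix

Let $\mathcal S_r$ be the cone of all $w=(w_0,\dots,w_{T-1})$, with $w_t\in\mathbb R^m$, such that for some $a\in\mathbb R^r$,
$$w_t=a_1w_{t-1}+\dots+a_rw_{t-r},\qquad r\le t<T.\tag{3}$$
By the Cayley–Hamilton theorem, $\operatorname{Range}(C^\top)\subseteq\mathcal S_n$. Multiplying characteristic polynomials shows that $\mathcal S_n+\mathcal S_n\subseteq\mathcal S_{2n}$. Define
$$\mathcal S=\mathcal S_{2n},\qquad k=\min\{n,T\},\qquad d=n+k\Big(m+\log\frac{eT}{k}\Big).$$
We always have $d\le n+(m+1)T$. The next lemma shows that every linear image of $\mathcal S$ behaves like a subspace of dimension $O(d)$.

**Lemma 2** (*Finite norming set*). Let $F$ be a nonzero matrix with $mT$ columns. There is a set $\mathcal V\subset F\mathcal S$ of at most $e^{cd}$ unit vectors such that
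$$|z^\top v|\le c\,\|v\|\max_{v'\in\mathcal V}|z^\top v'|\qquad\text{for all } z \text{ and all } v\in F\mathcal S.$$

*Proof.* Let $r=\min\{2n,T\}$, so that $\mathcal S=\mathcal S_r$. Let $q=\lceil r(m+\log(eT/r))\rceil\le3d$. We first bound the dimension $D$ of the space of homogeneous polynomials of degree $q$, restricted to the unit vectors of $F\mathcal S$.

Give the variable $a_j$ weight $j$. By induction in (3), each entry of $w_t$ is a polynomial that is linear in $b=(w_0,\dots,w_{r-1})$ and has weighted degree at most $t$ in $a$. So a form of degree $q$ in $Fw$ is homogeneous of degree $q$ in $b$ and has weighted degree at most $qT$ in $a$.

There are at most $2^{q+rm}\le4^q$ such monomials in $b$. To count the monomials $a^\alpha$, note that the disjoint cubes $\alpha+[0,1)^r$ lie in the simplex $\{x\ge0:\sum_j jx_j\le2qT\}$, because $r^2\le qT$. This simplex has volume
$$\frac{(2q)^r}{r!}\cdot\frac{T^r}{r!}\le e^{2q}\Big(\frac{eT}{r}\Big)^r\le e^{3q}.$$
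Thus $D\le e^{5q}$.

Take a basis $P_1,\dots,P_D$ of the restricted space. Choose unit vectors $v_1,\dots,v_D\in F\mathcal S$ for which $|\det[P_i(v_j)]|$ is at least half its supremum. By Cramer's rule, each unit $v\in F\mathcal S$ has coefficients $|\lambda_j|\le2$ such that $P(v)=\sum_j\lambda_jP(v_j)$ for every form $P$ of degree $q$. Taking $P(v)=(z^\top v)^q$ gives
$$|z^\top v|\le(2D)^{1/q}\max_j|z^\top v_j|\le 2e^5\max_j|z^\top v_j|.\qquad∎$$

### B. Experiments and Data

We use the data model of [1]. The input sequences of $N$ independent experiments are chosen in advance and form the columns of $U\in\mathbb R^{mT\times N}$. Repetitions count as separate columns. Only the terminal states are recorded:
$$X=CU+\Sigma_e^{1/2}G,$$
where $G\in\mathbb R^{n\times N}$ is standard Gaussian and independent of $U$.

**Assumption 1** (*Restricted excitation*). There are $\mu>0$, $\delta\in[0,1/2]$, and a matrix $\Gamma\in\mathbb R^{N\times mT}$ computed from $U$, such that for all $w,w'\in\mathcal S$,
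$$\|\Gamma w\|^2\le\|w\|^2/\mu,\qquad |w^\top(U\Gamma-I)w'|\le\delta\|w\|\|w'\|.$$

This follows from the rank condition of [1], and it can also hold with $N\ll mT$.

**Lemma 3** (*Admissible inputs*).

(a) If $\operatorname{Rank}(U)=mT$, Assumption 1 holds with $\Gamma=U^\dagger$, $\mu=\lambda_{\min}(UU^\top)$ and $\delta=0$.

(b) If $U$ has i.i.d. $\mathcal N(0,s^2)$ entries and $N\ge c(d+L)$, then with probability at least $1-\beta$ it holds with
$$\Gamma=\frac{U^\top}{Ns^2},\qquad \mu=\frac{Ns^2}{2},\qquad \delta\le c\sqrt{\frac{d+L}{N}}.$$

*Proof.* Part (a) follows from $UU^\dagger=I$. For (b), apply Lemma 2 with $F=I$ to each argument of $w^\top(U\Gamma-I)w'$. This reduces the second inequality to $e^{cd}$ fixed pairs, which (A2) and a union bound control. The first inequality then follows from $\|\Gamma w\|^2=w^\top U\Gamma w/(Ns^2)$. ∎

### C. Structured Estimation Approach

For a candidate $C'$, let $\kappa(C')$ be the smallest $\kappa\ge0$ such that
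$$|y^\top(X-C'U)U^\top w|\le\kappa\,\|(X-C'U)^\top y\|\,\|U^\top w\|\quad\text{for all }y\in\mathbb R^n,\ w\in\mathcal S.$$
This is the largest correlation between the residuals and a structured feature of the inputs. The scheme has three steps.

*1. Pilot estimate:* Among the matrices $[B'\ A'B'\ \cdots\ A'^{\,T-1}B']$ with $A'\in\mathbb R^{n\times n}$ and $B'\in\mathbb R^{n\times m}$, choose $\bar C$ so that $\kappa(\bar C)$ is within $N^{-1/2}$ of the infimum. Our bounds hold simultaneously for all such choices.

*2. Correction:* Let $Z=X-\bar CU$, and let $\Pi$ be the orthogonal projector onto $\operatorname{Range}(\bar C^\top)$. Set
$$\hat C=\bar C+Z\Gamma\Pi,\qquad \hat\Sigma_e=ZZ^\top/N.\tag{4}$$
When $\Gamma=U^\dagger$, this gives $\hat C=XU^\dagger\Pi$, the ML estimate restricted to at most $n$ input directions.

*3. Control:* Let $\hat g$ be $g$ with $(\hat C,\hat\Sigma_e)$ in place of $(C,\Sigma_e)$. Set
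$$\hat u=\arg\min_u\ \|u\|^2+\bar\nu\,(\hat g(u)-\gamma)_+,\qquad \hat J^*=\|\hat u\|^2,\tag{5}$$
with $\hat u=0$ if $\hat\Sigma_e$ is singular.

By the optimality conditions of (5), $\hat u$ minimizes $\|u\|^2+\hat\nu\hat g(u)$ for some $\hat\nu\in[0,\bar\nu]$ satisfying
$$\hat\nu\,(\hat g(\hat u)-\gamma)=\bar\nu\,(\hat g(\hat u)-\gamma)_+.\tag{6}$$
So (5) is solved by bisection on the multiplier, as in [1], with upper limit $\bar\nu$.

## IV. Sub-optimality of the Data-Driven Approach

Problem (2) and the scheme commute with invertible changes of state coordinates. In the analysis we therefore take $\Sigma_e=I$, so that $X=CU+G$. We first bound the estimation errors and identify their leading terms.

**Lemma 4** (*Finite-sample bound on estimation error*). Let Assumption 1 hold, and define
$$\theta=\sqrt{\frac{d+L}{N}},\qquad\rho=\sqrt{\frac{d+L}{\mu}},\qquad\mathcal W=\operatorname{Range}(C^\top)+\operatorname{Range}(\bar C^\top).$$
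If $\theta\le1/c$, then with probability at least $1-\beta/2$:

(a) $\|G\Gamma w\|\le c\rho\|w\|$ for all $w\in\mathcal W$, and $\|GG^\top/N-I\|\le c\theta$;

(b) $\|(\hat C-C-G\Gamma)\Pi\|\le c\delta\rho$ and $\|\hat\Sigma_e-GG^\top/N\|\le c\theta^2$;

(c) $\|\hat C-C\|\le c\rho$ and $\|\hat\Sigma_e-I\|\le c\theta$.

*Proof.* Apply Lemma 2 with $F=U^\top$ and $F=\Gamma$, and use (A1) on the two finite sets. Together with (A3), this shows that with probability at least $1-\beta/2$, we have $\|GG^\top/N-I\|\le c\theta$ and
$$\|Gv\|\le c\sqrt{d+L}\,\|v\|\qquad\text{for all }v\in U^\top\mathcal S\cup\Gamma\mathcal S.\tag{7}$$
Since $\mathcal W\subseteq\mathcal S$, part (a) follows.

On this event, $\|G^\top y\|$ is within a factor $2$ of $\sqrt N\|y\|$ for every $y$. Hence (7) gives $\kappa(C)\le c\theta$. By the choice of $\bar C$, the number $\lambda=\max\{\kappa(C),\kappa(\bar C)\}$ is at most $c\theta\le1/2$.

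Let $E=C-\bar C$. For any $y$, put $w=E^\top y\in\mathcal W$ and $v=U^\top w$. Since $Z^\top y=G^\top y+v$,
$$\|v\|^2=v^\top Z^\top y-v^\top G^\top y\le\lambda\|v\|\big(2\|G^\top y\|+\|v\|\big).$$
Thus $\|v\|\le4\lambda\|G^\top y\|$, and therefore
$$\|EU\|\le c\sqrt{d+L}.\tag{8}$$
Assumption 1 gives $\|w\|^2/2\le w^\top U\Gamma w\le\|v\|\|w\|/\sqrt\mu$. So (8) implies $\|E\|\le c\rho$.

From (4), we obtain
$$(\hat C-C-G\Gamma)\Pi=E(U\Gamma-I)\Pi,$$
$$N\hat\Sigma_e-GG^\top=GU^\top E^\top+EUG^\top+EUU^\top E^\top .$$
The ranges of $E^\top$ and $\Pi$ lie in $\mathcal W$, so the first matrix has norm at most $\delta\|E\|$. By (7) and (8), the second has norm at most $c(d+L)$. This proves (b). Part (c) follows from (a), (b) and the identity $(\hat C-C)(I-\Pi)=-E(I-\Pi)$. ∎

The leading terms in Lemma 4 affect the constraint only through the quadratic form
$$\Phi(u,z)=2z^\top G\Gamma u+z^\top(GG^\top/N-I)z .$$
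We need this form only near the true solution path $\psi_\nu=(u_\nu,z_\nu)$, where
$$z_\nu=x_f-Cu_\nu=(I+\nu CC^\top)^{-1}x_f,\qquad u_\nu=\nu C^\top z_\nu.\tag{9}$$
A bound that is uniform along this path avoids estimating the multiplier, so no slope assumption is needed.

**Lemma 5** (*Dimension-free bound along the solution path*). Let Assumption 1 hold, let $M=\min\{N,\mu\}\ge L$, and fix $r>0$. With probability at least $1-\beta/2$,
$$|\Phi(\psi_\nu)|\le c\,r^2\sqrt{L/M}\qquad\text{for all }\nu\ge0\text{ with }\|\psi_\nu\|\le r.$$

*Proof.* Let $\mathcal T$ be the set of these points. In the singular vector bases of $C$, every coordinate of $\psi_\nu$ is monotone in $\nu$. Hence points of $\mathcal T$ with $\nu_0<\dots<\nu_l$ satisfy
$$\sum_i\|\psi_{\nu_i}-\psi_{\nu_{i-1}}\|^2\le\|\psi_{\nu_l}-\psi_{\nu_0}\|^2\le4r^2 .$$
For $j\ge0$, a maximal $2^{-j}r$-separated subset $\mathcal T_j$ therefore has at most $1+4^{j+1}$ points. Put $\mathcal T_{-1}=\{0\}$.

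Fix $\psi,\psi'\in\mathcal T\cup\{0\}$. The difference $\Phi(\psi)-\Phi(\psi')$ is the symmetric bilinear form of $\Phi$ evaluated at $\psi-\psi'$ and $\psi+\psi'$. For $u\in\operatorname{Range}(C^\top)$, the variable $z^\top G\Gamma u$ is centered Gaussian with variance at most $\|z\|^2\|u\|^2/\mu$. Combining this with (A2), we have with probability at least $1-6e^{-t}$,
$$|\Phi(\psi)-\Phi(\psi')|\le c\,r\|\psi-\psi'\|\big(\sqrt{t/M}+t/M\big).$$
Apply this to all pairs in $\mathcal T_j\times\mathcal T_{j-1}$ with $t_j=L+4j+7$. The failure probabilities sum to less than $\beta/2$. Telescoping along the nearest points to $\psi$ in the sets $\mathcal T_j$ gives
$$|\Phi(\psi)|\le cr^2\sum_{j\ge0}2^{-j}\big(\sqrt{t_j/M}+t_j/M\big)\le cr^2\sqrt{L/M}.\qquad∎$$

We now state the main result.

**Theorem 1** (*Finite-sample bound on $|J^*-\hat J^*|$ and on constraint violation*). Consider any system (1) for which (2) is feasible, and let Assumption 1 hold. Define
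$$M=\min\Big\{N,\frac{\mu}{\bar\nu}\Big\},\qquad\eta^2=\frac{d+L}{M}+\delta^2,\qquad\varepsilon=\sqrt{\frac LM}+\eta^2 .$$
If $\eta\le1/c$, then the following hold with probability at least $1-\beta$.

1. $R(\hat u)\le c\,\varepsilon\bar J$.
2. If $\nu^*\le\bar\nu/2$, then
$$|J^*-\hat J^*|\le c\,\varepsilon\bar J,\qquad g(\hat u)\le\gamma+2c\,\varepsilon\bar J/\bar\nu,\qquad\|\hat u-u^*\|^2\le c\,\varepsilon\bar J.$$
3. If $\bar\nu\,(\gamma-g(u_{\bar\nu}))>c\,\eta\bar J$, then $\hat u$ also solves $\min\{\|u\|^2:\hat g(u)\le\gamma\}$.

*Proof.* Dividing all inputs by $\sqrt{\bar\nu}$ divides the costs, the multipliers and $\mu$ by $\bar\nu$. So we may take $\bar\nu=1$, and then $\theta,\rho,\delta\le\eta$. We work on the events of Lemma 4 and of Lemma 5 with $r=3\sqrt{\bar J}$.

*Step 1: Distance to the true path.* Write $\nu=\hat\nu\in[0,1]$, $\hat z=\hat\Sigma_e^{-1}(x_f-\hat C\hat u)$ and $\hat\psi=(\hat u,\hat z)$. Stationarity gives $\hat u=\nu\hat C^\top\hat z$. Since $\hat C=\hat C\Pi$, we have $\hat u=\Pi\hat u$. Define
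$$e_1=(\hat C-C)^\top\hat z,\qquad e_2=(\hat C-C)\hat u+(\hat\Sigma_e-I)\hat z .$$
Both have norm at most $c\eta\|\hat\psi\|$, and $x_f-C\hat u=\hat z+e_2$.

Let $a=\hat u-u_\nu$ and $b=\hat z-z_\nu$. Subtracting (9) yields $a=\nu C^\top b+\nu e_1$ and $Ca+b=-e_2$. Hence
$$(I+\nu C^\top C)a=\nu e_1-\nu C^\top e_2,\qquad(I+\nu CC^\top)b=-e_2-\nu Ce_1 .$$
Since $\nu\sigma/(1+\nu\sigma^2)\le1$ for every singular value $\sigma$, both $\|a\|$ and $\|b\|$ are at most $\|e_1\|+\|e_2\|$. Therefore
$$\|a\|+\|b\|+\|Ca\|\le c\eta\|\hat\psi\|.\tag{10}$$

*Step 2: Error in the constraint.* Let $\Delta=g(\hat u)-\hat g(\hat u)$. Then
$$\Delta=\|\hat z+e_2\|^2-\hat z^\top\hat\Sigma_e\hat z=2\hat z^\top(\hat C-C)\hat u+\hat z^\top(\hat\Sigma_e-I)\hat z+\|e_2\|^2 .$$
Lemma 4(c) gives $|\Delta|\le c\eta\|\hat\psi\|^2$. Lemma 4(b) and $\hat u=\Pi\hat u$ give $|\Delta-\Phi(\hat\psi)|\le c\eta^2\|\hat\psi\|^2$. Since $\hat u\pm u_\nu\in\mathcal W$, Lemma 4(a) gives
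$$|\Phi(\hat\psi)-\Phi(\psi_\nu)|\le c\eta\|\hat\psi-\psi_\nu\|\|\hat\psi+\psi_\nu\|.$$
Using (10), we conclude that
$$|\Delta|\le|\Phi(\psi_\nu)|+c\eta^2\|\hat\psi\|^2.\tag{11}$$

*Step 3: Error in the cost.* Let $\hat V$ be the optimal value of (5). Use (6), expand the Lagrangian around its minimizer $u_\nu$, and apply weak duality and (10):
$$\begin{aligned}\hat V&\le\|\hat u\|^2+\nu(g(\hat u)-\gamma)+|\Delta|\\&=\|u_\nu\|^2+\nu(g(u_\nu)-\gamma)+\|a\|^2+\nu\|Ca\|^2+|\Delta|\\&\le J^*+c\eta^2\|\hat\psi\|^2+|\Delta|.\end{aligned}\tag{12}$$
Since $\hat\Sigma_e\succeq I/2$, we get
$$\|\hat\psi\|^2\le2\big(\|\hat u\|^2+\hat g(\hat u)\big)\le2(\hat V+\gamma)\le2\bar J+c\eta\|\hat\psi\|^2.$$
For small $\eta$ this gives $\|\hat\psi\|^2\le4\bar J$, and then $\|\psi_\nu\|\le3\sqrt{\bar J}$ by (10). Lemma 5 and (11) now yield $|\Delta|\le c\varepsilon\bar J$. Since $R(\hat u)\le\hat V-J^*+|\Delta|$, part 1 follows from (12). Part 2 follows from Lemma 1.

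*Step 4: The constrained problem.* Assume the hypothesis of part 3. If $\nu=1$, then (10) gives $\hat g(\hat u)\le\|z_1\|^2+c\eta\bar J<\gamma$, which contradicts (6). So $\nu<1$, and (6) forces $\hat g(\hat u)\le\gamma$. A feasible minimizer of (5) solves the constrained problem. ∎

We comment on the result.

- The leading term $\sqrt{L/M}$ contains no dimension. For fixed $M$ and $\delta$, the horizon enters $\varepsilon$ only through $\log(T/n)$ once $T\ge n$.
- The ratio $\bar\nu/\mu$ acts as the noise-to-signal ratio. The constant $c$ does not depend on $\|C\|$, on the spectrum of $A$, or on the conditioning of $\Sigma_e$.
- If $\min g<\gamma<g(0)$ and $\bar\nu=2\nu^*$, the hypothesis of part 3 holds for all small $\eta$. One can then solve the constrained problem without knowing $\bar\nu$.

**Remark 1** (*The ML scheme*). Suppose that $\operatorname{Rank}(U)=mT$. Replace $\mathcal S$ by $\mathbb R^{mT}$ and Lemma 2 by a $\frac12$-net, and take $\Gamma=U^\dagger$ and $\bar C=XU^\dagger$. Then $\kappa(\bar C)=0$, and (4) returns the ML estimates of [1]. The same proofs give Theorem 1 for these estimates with $d=n+mT$. So even the ML scheme has the rate $\sqrt{L/M}+(n+mT)/M$.

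The ML scheme does suffer from long horizons. Take $n=1$, $A=0$ and $UU^\top=\mu I$. Its cost is at most $x_f^2/\|\hat C\|^2$, which tends to zero in probability as $mT/\mu\to\infty$, while $J^*$ does not depend on $T$. □

**Remark 2** (*Exact feasibility*). Let $2c\varepsilon\bar J/\bar\nu\le\tau<\gamma$, and suppose that (2) at level $\gamma-\tau$ has a multiplier at most $\bar\nu/2$. Its optimal cost is then at most $J^*+\bar\nu\tau/2$, so its scale is at most $\bar J$. Running the scheme at that level gives $g(\hat u)\le\gamma$ and $\|\hat u\|^2\le J^*+\bar\nu\tau$ with probability at least $1-\beta$. □

## V. Fundamental Limit on Sub-optimality

We next show that both terms of the rate are necessary. A *non-adaptive scheme of power $\mu$* draws $U$ before the experiments, with $\mathbb E\|U\|_F^2\le\mu\,mT$, and maps $(U,X)$ to an input $\check u$. It may be randomized, and it may know $\Sigma$ and $\Sigma_0$.

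**Theorem 2** (*Minimax lower bound*). Let $T\ge n\ge3$, $m\ge1$, $\beta\le0.01$, and $\gamma,\bar\nu,\mu>0$. There are $\Sigma,\Sigma_0,x_f$ with the following property. For every non-adaptive scheme of power $\mu$, some system with orthogonal $A$ and $\nu^*\le\bar\nu/2$ satisfies
$$\mathbb P\left\{R(\check u)\ge\frac{\bar J}{c}\min\left(1,\ \sqrt{\frac{\bar\nu L}{\mu}}+\frac{\bar\nu d}{\mu}\right)\right\}>\beta .$$

*Proof.* By scaling the inputs and the target, we may take $\bar\nu=\gamma=1$.

*Step 1: The systems.* Let $l=\lfloor(n-1)/2\rfloor\ge n/4$ and $T'=\lfloor(T-1)/2\rfloor\ge\max\{l,T/4\}$. The sequences
$$\phi_0(t)=T^{-1/2},\qquad\phi_j(t)=\sqrt{2/T}\cos(2\pi jt/T),\quad1\le j\le T',$$
are orthonormal in $\mathbb R^T$. Given $j_1,\dots,j_l$, let $A$ be block diagonal, with planar rotations by the angles $2\pi j_i/T$ followed by $I_{n-2l}$.

Let $y$ be the unit vector with equal entries on the first coordinate of each rotation block and on the last coordinate, and zeros elsewhere. For any $b_0,\dots,b_l\in\mathbb R^m$, a matrix $B$ supported on these rows gives
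$$w:=C^\top y=\phi_0\otimes b_0+\sum_{i=1}^l\phi_{j_i}\otimes b_i .$$

For $K\ge1$, set $x_f=2y$, $\Sigma=I/(2T)$ and $\Sigma_0=yy^\top+K(I-yy^\top)-I/2$. Since $A$ is orthogonal and its $T$th power is $I$, we have $\Sigma_e=yy^\top+K(I-yy^\top)$. Thus
$$g(u)=(w^\top u-2)^2+\|(I-yy^\top)Cu\|^2/K .$$
As $K\to\infty$, $g(u_\nu)$ converges to the strictly decreasing function $4/(1+\nu\|w\|^2)^2$. Hence
$$\nu^*\to\|w\|^{-2},\qquad u^*\to w/\|w\|^2,\qquad J^*\to\|w\|^{-2}.$$

For two such systems, the Kullback–Leibler divergence between the laws of $(U,X)$ is
$$\tfrac12\mathbb E\|\Sigma_e^{-1/2}(C-C')U\|_F^2\le\tfrac12\mathbb E\|U^\top(w-w')\|^2+\frac{\|C-C'\|^2\mu mT}{2K}.\tag{13}$$
The systems used below come from a finite family that does not depend on the scheme or on $K$, and all have $2\le\|w\|\le3$. So one large $K$ serves all schemes, with $\nu^*\le1/2$ and $\bar J\le2$.

*Step 2: The confidence term.* Among the $mT'$ orthonormal vectors $\phi_j\otimes e_i$ with $j\ge1$, some $\phi$ has $\mathbb E\|U^\top\phi\|^2\le4\mu$. Compare $w=2\phi$ with $w'=(2+a)\phi$, where
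$$a^2=\min\{1,\log(1/\beta)/(4\mu)\}.$$
For large $K$, the two optimal costs differ by at least $a/9$, and (13) is at most $\frac12\log(1/\beta)+\log2$. By (A5), one of the two systems has $|\|\check u\|^2-J^*|\ge a/18$ with probability at least $\sqrt\beta/8>\beta$. By Lemma 1, the same holds for $R(\check u)$.

*Step 3: The dimension term.* Take $l$ disjoint groups of $h=\lfloor T'/l\rfloor$ frequencies from $\{1,\dots,T'\}$, so that $lh\ge T/8$. Independently and uniformly, draw $j_i$ from group $i$ and $\sigma_i$ from $\{\pm1\}^m$. Put
$$\vartheta=\frac1{\sqrt{lm}}\sum_{i=1}^l\phi_{j_i}\otimes\sigma_i,\qquad\Lambda=\max\Big\{\frac{lm}{8},\ \frac l2\log\frac h4\Big\}.$$
Since $l\ge n/4$ and $h\ge T/(4n)$, we have $\Lambda\ge\max\{1/8,d/c\}$.

For every fixed $v$, we claim that
$$\mathbb P\{\|\vartheta-v\|\le1/2\}\le e^{-\Lambda}.\tag{14}$$
If the event is nonempty, fix a value $\vartheta'$ in it. The event then implies $\vartheta^\top\vartheta'\ge1/2$. By Hoeffding's inequality for the signs, this has probability at most $e^{-lm/8}$. It also requires at least $l/2$ matching frequencies, which has probability at most $2^lh^{-l/2}$. This proves (14).

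Let $w^0=2\phi_0\otimes e_1$ and $w=w^0+a\vartheta$, now with $a^2=\min\{1,\Lambda/(10\mu)\}$. Let $\mathbb P_1$ be the joint law of $\vartheta$ and the data generated by $w$. Let $\mathbb P_0$ be their joint law when the data are generated independently by a fixed system with $C^\top y=w^0$. Since $\mathbb E\vartheta\vartheta^\top\preceq I/(lmh)$, averaging (13) gives, for large $K$,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le4a^2\mu+o(1)<\Lambda/2.\tag{15}$$

Put $v=((4+a^2)\check u-w^0)/a$, and take $K$ so large that $\|u^*-w/(4+a^2)\|\le a/20$. By Lemma 1, $R(\check u)<a^2/400$ implies $\|v-\vartheta\|\le1/2$. By (14), the latter event has $\mathbb P_0$-probability at most $e^{-\Lambda}$.

If its $\mathbb P_1$-probability were at least $0.99$, then (A5) would give $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge0.99\Lambda-0.06\ge\Lambda/2$, contradicting (15). So for some $\vartheta$, we have $R(\check u)\ge a^2/400$ with probability above $0.01$.

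The larger of the bounds in Steps 2 and 3 proves the theorem. ∎

**Corollary 1** (*Sample complexity*). Let $T\ge n\ge3$, $\beta\le0.01$, $\epsilon\le1/c$ and $s^2\le\bar\nu$. Consider non-adaptive experiments with $\mathbb E\|U\|_F^2\le s^2mTN$. Require that $R(\check u)\le\epsilon\bar J$ with probability at least $1-\beta$ on every instance with $\nu^*\le\bar\nu/2$. Up to absolute constants, the least $N$ for which this is possible is
$$\frac{\bar\nu}{s^2}\left(\frac{\log(1/\beta)}{\epsilon^2}+\frac{n\,(m+\log(T/n))}{\epsilon}\right).$$

*Proof.* For sufficiency, combine Lemma 3(b) and Theorem 1, each with failure probability $\beta/2$. For necessity, apply Theorem 2 with $\mu=Ns^2$. ∎

The dimension term of Theorem 2 concerns the quality of the control. We do not claim that it is necessary for estimating the number $J^*$ alone.

## VI. Polynomial-Time Approach

The pilot estimate of Section III-C is defined by a nonconvex problem. For Gaussian inputs, we replace it by a sequence of truncated singular value decompositions (SVDs). To describe the method, rescale the inputs so that $s=1$.

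Let $\ell$ range over $\lceil T/2\rceil$ and the powers of two below it. For each $\ell$, take the two windows starting at $t_0=0$ and $t_0=T-2\ell+1$, and form the Hankel matrices
$$\ell^{-1/2}[w_{t_0+i+j}]_{i,j=0}^{\ell-1}\in\mathbb R^{m\ell\times\ell}.$$
Let the *lifted vector* $Hw$ list the entries of these $O(\log eT)$ matrices. The matrix $H^\top H$ is diagonal. The $\tau$th sample from an end receives weight $\min\{\tau,2\ell-\tau\}_+/\ell$ from the window of size $\ell$ at that end. For $\tau\le\lceil T/2\rceil$, the smallest $\ell\ge\tau$ contributes at least $1/2$. For any $\tau$, each end contributes at most $5$ in total. Thus
$$\tfrac12I\preceq H^\top H\preceq10I.\tag{16}$$

Consider matrices $Y$ whose $n$ columns lie in the lifted space. For each window, stack the corresponding $n$ blocks vertically. Let $\mathcal R_r$ be the set of $Y$ for which every stack has rank at most $r$. This set is closed under right multiplication by $n\times n$ matrices. All rows of $C$ obey the same recurrence, so $HC^\top\in\mathcal R_n$.

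Starting from $Y_0=0$, iterate
$$\begin{aligned}&C_j=(H^\dagger Y_j)^\top,\qquad Z_j=X-C_jU,\qquad W_j=Z_jZ_j^\top/N+Y_j^\top(I-HH^\dagger)Y_j,\\&Y_{j+1}\in\arg\min_{Y\in\mathcal R_n}\big\|\big(Y-H(C_j+Z_jU^\top/N)^\top\big)W_j^{-1/2}\big\|_F .\end{aligned}$$
In the variable $YW_j^{-1/2}$, each update is one truncated SVD per window.

**Theorem 3** (*Finite-sample bound in polynomial time*). Let (2) be feasible. Take two independent batches of $N$ experiments with i.i.d. $\mathcal N(0,s^2)$ inputs. Obtain $\bar C$ from the first batch by at least $1+\log_2(1+s^2\|\Sigma_e^{-1/2}C\|^2)$ iterations. Use the second batch in (4) and (5), with $\Gamma=U^\top/(Ns^2)$. Then Theorem 1 holds with
$$M=N\min\{1,s^2/\bar\nu\},\qquad\eta^2=d'/M,\qquad d'=n^2(m+\log eT)\log eT+nL,$$
again under the condition $\eta\le1/c$.

Since $\Sigma_e\succeq\Sigma$, the required number of iterations grows at most linearly in $T$, even for unstable $A$.

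*Proof.* The iteration commutes with changes of state coordinates, so we take $\Sigma_e=I$ and $s=1$.

*Step 1: A uniform bound.* Let $\mathcal K$ be the set of vectors in the lifted space that have norm at most $1$ and whose blocks all have rank at most $2n$. Define the symmetric set
$$\mathcal T=(H^\top\mathcal K\cup H^\dagger\mathcal K)\times\{y\in\mathbb R^n:\|y\|\le1\}.$$
By (16), its radius is at most $4$.

Let $\zeta\in\mathbb R^{mT}$ be standard Gaussian. After reversing its columns, each block of $H\zeta$ is a submatrix of a block circulant matrix. Its norm is therefore at most the maximum of $\ell^{-1/2}\|\sum_t\zeta_te^{\mathrm i\omega t}\|$ over $2\ell-1$ frequencies $\omega$, where $t$ runs over the window. By (A1) and a union bound, its expected square is at most $c(m+\log eT)$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\sup_{e\in\mathcal K}e^\top H\zeta\le c\sqrt{n(m+\log eT)\log eT}.$$
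Since $H^\dagger=(H^\top H)^{-1}H^\top$, the Gaussian width of $\mathcal T$ obeys the same bound, with a larger constant.

Let $\mathbf G$ be $U$ stacked on top of $G$. Apply (A4) to $\mathcal T+\mathcal T$ and polarize. With probability at least $1-\beta/3$,
$$|v^\top(\mathbf G\mathbf G^\top/N-I)v'|\le\chi:=c\sqrt{d'/(nN)}\qquad\text{for all }v,v'\in\mathcal T.\tag{17}$$

*Step 2: Contraction.* Let
$$E_j=Y_j-HC^\top\in\mathcal R_{2n},\qquad V_j=H(C_j-C+Z_jU^\top/N)^\top.$$
For $y\in\mathbb R^n$, put $\sigma(y)^2=\|E_jy\|^2+\|y\|^2$. The vector $v=(-H^\dagger E_jy,\,y)$ lies in $\sigma(y)\mathcal T$, and $\mathbf G^\top v=Z_j^\top y$.

Apply (17) with $v'=v$, using (16) and $(I-HH^\dagger)Y_j=(I-HH^\dagger)E_j$. Then apply it with $v'=(H^\top e,0)$ for $e\in\mathcal K$. For small $\chi$, we obtain
$$\tfrac1{20}\sigma(y)^2\le y^\top W_jy\le3\sigma(y)^2,\qquad|e^\top V_jy|\le\chi\,\sigma(y).$$

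Let $y_1,\dots,y_n$ be the columns of $W_j^{-1/2}$, so that $\sigma(y_i)^2\le20$. Comparing $Y_{j+1}$ with the feasible point $HC^\top$ gives
$$\|E_{j+1}W_j^{-1/2}\|_F^2\le2\sum_i(E_{j+1}y_i)^\top V_jy_i\le c\chi\sqrt n\,\|E_{j+1}W_j^{-1/2}\|_F .$$
Hence $\|E_{j+1}\|^2\le\alpha(\|E_j\|^2+1)$ with $\alpha=cd'/N\le1/2$. Since $\|E_0\|^2\le10\|C\|^2$, the stated number of iterations gives $\|\bar C-C\|^2\le cd'/N$.

*Step 3: The second batch.* Given the first batch, $\mathcal W$ is a fixed subspace of dimension at most $2n$. With $\frac12$-nets in place of Lemma 2, both Lemma 3(b) and (7) hold with $\mathcal W$ in place of $\mathcal S$ and $d'$ in place of $d$. In particular,
$$\|(C-\bar C)U\|^2\le2N\|C-\bar C\|^2\le cd',$$
which is (8). From (8) onward, the proofs of Lemma 4, Lemma 5 and Theorem 1 use Assumption 1 and (7) only for vectors of $\mathcal W$, so they apply unchanged. Giving failure probability $\beta/3$ to each of Lemma 3(b) and Theorem 1 changes only the constants. ∎

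## VII. Conclusion

Time invariance allows SMEC to be learned from a number of terminal-state experiments that is logarithmic in the horizon, provided the Lagrange multiplier is bounded. Under the conditions of Corollary 1, the dependence on the dimensions, horizon, accuracy, confidence and input power is optimal up to absolute constants. It remains open whether a polynomial-time scheme attains this rate, and how much adaptive experiments can improve it.

## Appendix

Below, $t>0$, $\zeta$ is a standard Gaussian vector in $\mathbb R^p$, and $G$ is a standard Gaussian $p\times N$ matrix. See [16] for (A1)–(A3), [16], [17] for (A4), and [18, Ch. 2] for (A5).

**(A1)** With probability at least $1-e^{-t}$, $\|\zeta\|\le\sqrt p+\sqrt{2t}$.

**(A2)** For fixed unit vectors $v,v'$, with probability at least $1-2e^{-t}$,
$$|v^\top(GG^\top/N-I)v'|\le c\big(\sqrt{t/N}+t/N\big).$$

**(A3)** With probability at least $1-2e^{-t}$,
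$$\|GG^\top/N-I\|\le c\big(\sqrt{(p+t)/N}+(p+t)/N\big).$$

**(A4)** Let $\mathcal T=-\mathcal T\subset\mathbb R^p$ have radius $r$ and Gaussian width $\omega(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\zeta^\top v$. Then $\omega(F\mathcal T)\le\|F\|\,\omega(\mathcal T)$ for every matrix $F$. Also, with probability at least $1-2e^{-t}$,
$$\sup_{v\in\mathcal T}\big|\|G^\top v\|-\sqrt N\|v\|\big|\le c\big(\omega(\mathcal T)+r\sqrt t\big).$$

**(A5)** Suppose an event has probabilities $p_1$ and $p_0$ under $\mathbb P_1$ and $\mathbb P_0$, and let $D=\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$. The Bretagnolle–Huber and data-processing inequalities give
$$p_0+1-p_1\ge\tfrac12e^{-D},\qquad D\ge p_1\log\frac{p_1}{p_0}+(1-p_1)\log(1-p_1).$$

## References

[1] V. Sharma and V. Katewa, "Minimum-energy control for stochastic linear systems: A data-driven approach with finite-sample guarantees," arXiv:2610.27599, 2026.

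[2] V. Sharma and V. Katewa, "Minimum-energy control for stochastic linear systems," arXiv:2610.13424, 2026.

[3] G. Baggio, V. Katewa, and F. Pasqualetti, "Data-driven minimum-energy controls for linear systems," *IEEE Control Syst. Lett.*, vol. 3, no. 3, 2019.

[4] G. Baggio and F. Pasqualetti, "Learning minimum-energy controls from heterogeneous data," arXiv:2006.10895, 2020.

[5] J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016.

[6] Y. Sun, S. Oymak, and M. Fazel, "Finite sample identification of low-order LTI systems via nuclear norm regularization," *IEEE Open J. Control Syst.*, vol. 1, 2022.

[7] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv preprint, 2024.

[8] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

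[9] H. Lam and H. Qian, "Combating conservativeness in data-driven optimization under uncertainty: A solution path approach," arXiv:1909.06477, 2019.

[10] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limitations of data-driven control: A statistical decision perspective," arXiv:2608.01098, 2026.

[11] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," *Int. Math. Res. Not.*, 2014.

[12] E. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, 2007.

[13] A. Javanmard and A. Montanari, "Confidence intervals and hypothesis testing for high-dimensional regression," *J. Mach. Learn. Res.*, vol. 15, 2014.

[14] E. Candès and M. Davenport, "How well can we estimate a sparse vector?" *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

[15] P. Jain, R. Meka, and I. Dhillon, "Guaranteed rank minimization via singular value projection," *NeurIPS*, 2010.

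[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*. Springer, 2017.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
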